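# SHARP CONDITIONS FOR FULL CONVERGENCE OF A NONMONOTONE PROJECTED GRADIENT METHOD IN QUASICONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiobjective projected gradient method with normalized, square summable step lengths $\beta_k$ and the Zhang–Hager nonmonotone line search, whose memory at iteration $k$ is $Q_k$. For continuously differentiable quasiconvex objectives, bounded sequences are known to converge when the search is monotone. We determine when this survives nonmonotonicity. For nonincreasing $\beta_k$, it survives on all pseudoconvex problems if and only if $\beta_kQ_k$ is bounded. On quasiconvex problems it fails whenever the averaging parameters stay away from zero and $\beta_k$ decreases regularly: every continuum in $\mathbb R^{n-1}$ is then the set of accumulation points for some $C^\infty$ biobjective problem in $\mathbb R^n$. Between the two classes, a series test, exact under regularity and monotonicity assumptions, decides how flat an objective may be. Finally, bounded step sizes and bounded memory restore convergence on all quasiconvex problems.

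**Keywords.** Multiobjective optimization; Projected gradient method; Nonmonotone line search; Quasiconvexity; Full convergence.

## 1. INTRODUCTION

A multiobjective problem asks for a point at which no objective can be improved without worsening another. Descent methods look for such a point without fixing weights in advance. The basic ones are the steepest descent method [1] and the projected gradient method [2], both of which decrease every objective at every iteration.

Monotonicity can force short steps. Grippo et al. [3] therefore compared a trial value with the largest recent value, and Zhang and Hager [4] compared it with a weighted average of past values. Multiobjective versions were studied by Mita et al. [5] and by Fazzio and Schuverdt [6].

Monotonicity, however, is what gives convergence of the whole sequence for quasiconvex objectives; see Kiwiel and Murty [7] for one objective and Bello Cruz et al. [8] for several. It makes each accumulation point at least as good as every iterate, and a quasi-Fejér argument then applies. For the Zhang–Hager search, full convergence has instead been derived from convexity [9] or, for one objective, from the Kurdyka–Łojasiewicz property [10, 11].

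Zhao, Jolaoso, Shehu and Yao [12] considered the method of [9] for nonconvex problems. They obtained full convergence for quasiconvex and pseudoconvex objectives, but only after replacing the nonmonotone search by the Armijo rule. As far as we know, whether this replacement is necessary has remained open.

In this paper, we answer that question in the setting of [12], where the objectives are only continuously differentiable. Write $\beta_k$ for the step lengths, $\theta_k$ for the averaging parameters and $Q_k$ for the resulting memory. For bounded generated sequences, our results are as follows.

1. If $\beta_k$ is nonincreasing, the method converges on all pseudoconvex problems if and only if $\sup_k\beta_kQ_k<\infty$ (Theorem 4.2). With full averaging, the choice $\beta_k=1/(k+1)$ made in the experiments of [12] lies exactly at this threshold.
2. If $\inf_k\theta_k>0$ and $\beta_k$ is regular, for example a power of $k+1$, the method can diverge for two $C^\infty$ quasiconvex functions of two variables, one of them convex. In higher dimensions it can accumulate on any prescribed continuum in a hyperplane (Theorem 5.1).
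3. We measure flatness by a modulus $w$ that interpolates between the two classes. If, in addition to the assumptions in 2, $w$ is regular and $\beta_kQ_k$ is nonincreasing up to a constant factor, the exact condition for convergence is $\sum_k\beta_k\,w(\sum_{j\le k}1/Q_j)<\infty$ (Theorem 4.3).
4. If $\sup_k\theta_k<1$ and the normalizing factor is kept away from zero, the method converges on every quasiconvex problem. The same holds for arbitrary bounded step sizes (Theorem 4.4).

The obstacle is a *dip*, an iterate at which some objective lies below the limit of its reference values. The convergence proofs show that each dip uses up a definite fraction of the slack left in the line search. The examples show that this slack can still pay for an infinitely long drift. They build functions from nested convex sets around a prescribed sequence, an idea used by Bolte and Pauwels [13] for scalar convex problems.

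The paper is organized as follows. Section 2 collects definitions. Section 3 states the algorithm and its basic properties. Section 4 contains the convergence theorems, and Section 5 the examples that prove their sharpness. Section 6 concludes.

## 2. PRELIMINARIES

We write $\preceq$ and $\prec$ for the componentwise orders on $\mathbb R^m$, and $B(x,\rho)$ for a closed Euclidean ball. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F=(f_1,\dots,f_m)^\top:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $J_F$. We consider the problem $\min_{x\in C}F(x)$.

A point $x^*\in C$ is *weak Pareto optimal* if no $x\in C$ satisfies $F(x)\prec F(x^*)$. It is *Pareto stationary* if no $x\in C$ satisfies $J_F(x^*)(x-x^*)\prec0$.

A $C^1$ function $f$ is *quasiconvex* if its sublevel sets are convex. In this case
$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0. \tag{2.1}$$
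Consequently,
$$f\le f(x)\text{ on }B(y,\rho)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le-\rho\|\nabla f(x)\|. \tag{2.2}$$
It is *pseudoconvex* if $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$. Pseudoconvex functions are quasiconvex, and for pseudoconvex objectives every Pareto stationary point is weak Pareto optimal. By (2.2), a quasiconvex function is pseudoconvex exactly when all its critical points are global minimizers; see [14].

**Definition 2.1.** Let $w:[1,\infty)\to(0,\infty)$ be nonincreasing. A quasiconvex $C^1$ function $f$ is *$w$-quasiconvex* if, at every $x$ that is not a global minimizer,
$$\operatorname{dist}\big(x,\{f\le f(x)-e^{-u}\}\big)=O(w(u))\quad\text{as }u\to\infty.$$
The constant may depend on $x$.

The choice $w\equiv1$ gives all quasiconvex $C^1$ functions, and $w(u)=e^{-u}$ gives exactly the pseudoconvex ones. The function $\operatorname{sgn}(x)\exp(-|x|^{-a})$, $a>0$, corresponds to $w(u)=u^{-1/a}$.

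Every real analytic quasiconvex $f$ is $u^{-2}$-quasiconvex. Indeed, if $f(y)<f(x)$, then $t\mapsto f(x+t(y-x))-f(x)$ is analytic, nonconstant and nonpositive on $[0,1]$. Hence it is at most $-ct^N$ for small $t>0$, for some $c,N>0$.

We call $w$ *regular* if $u^Aw(u)$ is nondecreasing for some $A\ge1$. Likewise, a positive sequence $\{\beta_k\}$ is *regular* if it is nonincreasing and $(k+1)^A\beta_k$ is nondecreasing for some $A\ge1$.

We use the following form of the quasi-Fejér theorem of [15].

**Proposition 2.1.** *Let $U\subseteq\mathbb R^n$ be nonempty and contain every accumulation point of $\{x_k\}$. Suppose that for each $x\in U$ there is a summable sequence $e_k\ge0$ with*
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2+e_k(1+\|x_k-x\|).$$
*Then $\{x_k\}$ converges.*

*Proof.* We have $1+\|x_{k+1}-x\|^2\le(1+2e_k)(1+\|x_k-x\|^2)$. Hence $\|x_k-x\|$ has a finite limit for every $x\in U$, and $\{x_k\}$ is bounded. When $x$ is an accumulation point, this limit is zero. $\square$

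## 3. THE ALGORITHM

Fix $\sigma\in(0,1)$, a sequence $\theta_k\in[0,1]$, and positive numbers $\beta_k$ with
$$\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty. \tag{3.1}$$
The following method is Algorithm 3.1 of [12].

**Algorithm 3.1.**

**Step 1.** Take $x_0\in C$. Set $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2.** If some $\nabla f_i(x_k)=0$, stop. Otherwise put $\eta_k=\max_i\|\nabla f_i(x_k)\|$, $\alpha_k=\beta_k/\eta_k$, and
$$v_k=\operatorname*{argmin}_{v\in C-x_k}\Big\{\alpha_k\max_i\langle\nabla f_i(x_k),v\rangle+\tfrac12\|v\|^2\Big\}.$$
If $v_k=0$, stop.

**Step 3.** Let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
$$F(x_k+\gamma v_k)\preceq C_k+\sigma\gamma J_F(x_k)v_k, \tag{3.2}$$
and set $x_{k+1}=x_k+\gamma_kv_k$.

**Step 4.** Set $Q_{k+1}=\theta_kQ_k+1$ and
$$C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C_k+\frac{F(x_{k+1})}{Q_{k+1}}. \tag{3.3}$$
Increase $k$ by one and return to Step 2.

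The algorithm stops only at Pareto stationary points [12, Proposition 3.1], so we assume that $\{x_k\}$ is infinite. The choice $\theta_k\equiv0$ is the Armijo rule. We write $C_k^i$ for the components of $C_k$, and put
$$\delta_k=-\max_i\langle\nabla f_i(x_k),v_k\rangle,\qquad u_k=\sum_{j=0}^k\frac1{Q_j}.$$
Since $1\le Q_k\le k+1$, we have $u_k\ge\max\{1,\log(k+1)\}$.

The next lemma collects standard estimates; compare [12, Section 3].

**Lemma 3.1.** *For any choice of $\alpha_k>0$, the line search terminates, $F(x_{k+1})\preceq C_{k+1}\preceq C_k$, and*
$$\|v_k\|^2\le\alpha_k\delta_k,\qquad\sigma\gamma_k\delta_k\le Q_{k+1}(C_k^i-C_{k+1}^i)\quad(1\le i\le m). \tag{3.4}$$
*There are $\lambda_i^k\ge0$ with $\sum_i\lambda_i^k=1$ such that, for all $x\in C$,*
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2+2\gamma_k\alpha_k\delta_k+2\gamma_k\alpha_k\sum_i\lambda_i^k\langle\nabla f_i(x_k),x-x_k\rangle. \tag{3.5}$$
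*If $\alpha_k=\beta_k/\eta_k$, then $\|v_k\|\le\beta_k$ and $\alpha_k\delta_k\le\beta_k^2$.*

*Proof.* The optimality condition for $v_k$ provides weights $\lambda_i^k$, supported on the indices that attain the maximum, such that
$$\langle v_k,x_k-x\rangle\le-\|v_k\|^2+\alpha_k\delta_k+\alpha_k\sum_i\lambda_i^k\langle\nabla f_i(x_k),x-x_k\rangle\quad(x\in C). \tag{3.6}$$
Taking $x=x_k$ gives the first inequality in (3.4), so $\delta_k>0$. Expanding $\|x_k+\gamma_kv_k-x\|^2$ and using (3.6) gives (3.5).

If $F(x_k)\preceq C_k$, then $\delta_k>0$ shows that (3.2) holds for small $\gamma$. By (3.2) and (3.3), we get $F(x_{k+1})\preceq C_{k+1}\preceq C_k$ and the second inequality in (3.4). Induction gives these for all $k$. Finally, if $\alpha_k=\beta_k/\eta_k$, then $\|v_k\|^2\le\alpha_k\delta_k\le\beta_k\|v_k\|$. $\square$

**Proposition 3.1.** *If the sequence generated by Algorithm 3.1 converges, its limit is Pareto stationary. The same holds if $\{\alpha_k\}$ is replaced by any bounded positive sequence with $\sum_k\alpha_k=\infty$.*

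*Proof.* Suppose that the limit is not stationary. Then $\eta_k$ has a positive limit, so in both cases $\{\alpha_k\}$ is bounded and not summable. There are $x\in C$ and $c>0$ with $\langle\nabla f_i(x_k),x-x_k\rangle\le-c$ for all $i$ and all large $k$. By (3.6),
$$c\alpha_k\le(\|x_k-x\|+\alpha_k\eta_k)\|v_k\|.$$
Hence $\|v_k\|\ge c'\alpha_k$ for some $c'>0$, and (3.4) gives $\delta_k\ge c'\|v_k\|$.

By continuity of the gradients, there is $\rho>0$ such that, for large $k$,
$$F(x_k+\gamma v_k)\preceq F(x_k)+\sigma\gamma J_F(x_k)v_k\quad\text{whenever }0<\gamma\|v_k\|\le\rho.$$
Since $\|v_k\|\le\alpha_k\eta_k$ is bounded, $\gamma_k$ is bounded below by some $\bar\gamma>0$. Since $\gamma_k\|v_k\|\to0$, we eventually have $f_1(x_{k+1})\le f_1(x_k)-\sigma\bar\gamma c'^2\alpha_k$. This contradicts the convergence of $f_1(x_k)$. $\square$

Define
$$T:=\{x\in C:F(x)\preceq C_k\text{ for all }k\}.$$
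By Lemma 3.1, $T$ contains every accumulation point of $\{x_k\}$. Thus $T\ne\emptyset$ whenever $\{x_k\}$ is bounded, and in particular whenever the level set $\{x\in C:F(x)\preceq F(x_0)\}$ is compact.

**Remark 3.1.** In [12], $T$ is defined with $F(x_k)$ in place of $C_k$. The definitions agree for the monotone search treated there. For a nonmonotone search, that smaller set can be empty even when the level set is compact, as happens in Theorem 5.1.

Assume that $T\neq\emptyset$, and fix $i$. Then $c^i=\lim_kC_k^i$ is finite, and $h_k^i=C_k^i-c^i$ decreases to zero. We call $k$ a *dip* of $f_i$ if $d_k^i:=c^i-f_i(x_k)>0$. Let $D^i$ be the set of dips; note that $0\notin D^i$. Put
$$U_k^i=\sum_{j\in D^i,\ j\le k}\frac1{Q_j}\le u_k.$$
We close the section with the estimate behind all our convergence results.

**Lemma 3.2.** *Let $f_i$ be quasiconvex and $T\ne\emptyset$.*

(i) *If $k\notin D^i$ and $x\in T$, then $\langle\nabla f_i(x_k),x-x_k\rangle\le0$.*

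(ii) *We have $h_k^i\le h_0^i\exp(-U_k^i)$ for all $k$, and $d_k^i/Q_k\le h_{k-1}^i-h_k^i$ for $k\in D^i$.*

*Proof.* In (i), $f_i(x)\le c^i\le f_i(x_k)$, so (2.1) applies. For $k\in D^i$, (3.3) reads
$$h_k^i=(1-1/Q_k)h_{k-1}^i-d_k^i/Q_k.$$
Together with the monotonicity of $h_k^i$, this proves (ii). $\square$

## 4. CONVERGENCE ANALYSIS

For integers $j\ge0$, put
$$b_j=\sup\{\beta_kQ_k:u_k\ge j\}\in(0,\infty].$$
This sequence is nonincreasing, and $b_0=b_1=\sup_k\beta_kQ_k$. Our first theorem requires no regularity of the parameters.

**Theorem 4.1.** *Assume that every $f_i$ is $w$-quasiconvex, $T\ne\emptyset$, and*
$$\sum_{j\ge1}b_jw(j)<\infty. \tag{4.1}$$
*Then the sequence generated by Algorithm 3.1 converges to a Pareto stationary point.*

*Proof.* Fix $x\in T$ and $i$. By (3.1), Lemma 3.1 and Propositions 2.1 and 3.1, it suffices to find a summable sequence $e_k\ge0$ such that
$$\alpha_k\langle\nabla f_i(x_k),x-x_k\rangle\le e_k(1+\|x_k-x\|). \tag{4.2}$$
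If $x$ minimizes $f_i$ on $\mathbb R^n$, take $e_k=0$. Otherwise there are $K>0$ and $j_0\ge1$ such that, for each $j\ge j_0$, some $y_j$ satisfies
$$f_i(y_j)\le f_i(x)-e^{-j}\le c^i-e^{-j},\qquad\|y_j-x\|\le Kw(j).$$

By Lemma 3.2(i), we may take $e_k=0$ outside $D^i$. Split $D^i$ into the sets
$$D_j=\{k\in D^i:2j\le U_k^i<2j+2\},\qquad j\ge0.$$
The increments of $U_k^i$ are at most one. Hence Lemma 3.2(ii) gives
$$\sum_{k\in D_j}\frac1{Q_k}\le3,\qquad\sum_{k\in D_j}\frac{d_k^i}{Q_k}\le h_0^ie^{1-2j}. \tag{4.3}$$
Moreover, $\beta_k\le b_j/Q_k$ on $D_j$, because $u_k\ge U_k^i\ge j$.

Suppose that $k\in D_j$, $j\ge j_0$ and $d_k^i\le e^{-j}$. Then $f_i(y_j)\le f_i(x_k)$, and (2.1) yields
$$\alpha_k\langle\nabla f_i(x_k),x-x_k\rangle\le\alpha_k\langle\nabla f_i(x_k),x-y_j\rangle\le K\beta_kw(j).$$
Take $e_k=K\beta_kw(j)$. These terms sum to at most $3K\sum_{j\ge1}b_jw(j)$.

For the remaining dips take $e_k=\beta_k$, which always satisfies (4.2). Those with $j<j_0$ contribute at most $3j_0b_0$. The others have $d_k^i>e^{-j}$, so by (4.3) they contribute at most $b_0h_0^i\sum_je^{1-j}$. $\square$

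We say that Algorithm 3.1, with given parameters, is *fully convergent* on a class of functions if every generated sequence with $T\ne\emptyset$ converges, for all $n,m,C,x_0$ and all objectives in the class. The examples of Section 5 have compact level sets. Therefore the next two theorems remain true if "$T\ne\emptyset$" is replaced by boundedness of the sequence.

**Theorem 4.2.** *Let $\{\beta_k\}$ be nonincreasing. Algorithm 3.1 is fully convergent on the pseudoconvex $C^1$ functions if and only if*
$$\sup_k\beta_kQ_k<\infty. \tag{4.4}$$
*In this case the limit is weak Pareto optimal. Sufficiency does not require monotonicity of $\{\beta_k\}$.*

*Proof.* Sufficiency is Theorem 4.1 with $w(u)=e^{-u}$. Necessity is Theorem 5.2. $\square$

**Theorem 4.3.** *Let $w$ and $\{\beta_k\}$ be regular, and let $\inf_k\theta_k>0$. Assume that, for some $M$,*
$$\beta_lQ_l\le M\beta_kQ_k\quad\text{whenever }l\ge k. \tag{4.5}$$
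*Then Algorithm 3.1 is fully convergent on the $w$-quasiconvex functions if and only if*
$$\sum_k\beta_kw(u_k)<\infty. \tag{4.6}$$
*Necessity does not require (4.5).*

*Proof.* Necessity is Theorem 5.1. For sufficiency, note that (4.5) gives $b_0<\infty$. For $j\ge3$, let $I_j=\{k:j-2\le u_k<j\}$. Then $\sum_{k\in I_j}1/Q_k\ge1$, and $b_jw(j)\le M\beta_kQ_kw(u_k)$ for each $k\in I_j$. Thus
$$b_jw(j)\le M\sum_{k\in I_j}\beta_kw(u_k).$$
Each $k$ lies in at most two sets $I_j$, so (4.6) implies (4.1). $\square$

**Corollary 4.1.**

(i) *If $\{\beta_k\}$ is regular and $\inf_k\theta_k>0$, Algorithm 3.1 is not fully convergent on the quasiconvex $C^\infty$ functions.*

(ii) *Under (4.4), it is fully convergent on the real analytic quasiconvex functions.*

(iii) *If $w$ and $\{\beta_k\}$ are regular and $0<\inf_k\theta_k\le\sup_k\theta_k<1$, it is fully convergent on the $w$-quasiconvex functions if and only if $\sum_k\beta_kw(k+1)<\infty$.*

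*Proof.* For (i), use Theorem 5.1 with $w\equiv1$. For (ii), use Theorem 4.1 with $w(u)=u^{-2}$. In (iii), $\{Q_k\}$ is bounded, so (4.5) holds and $u_k$ is comparable to $k+1$. By regularity, $w(u_k)$ is comparable to $w(k+1)$. $\square$

Table 1 lists the consequences for the usual parameters. The column $\theta=0$ is the result of [12]. For $\theta=1$, we use that $Q_k=k+1$ and that $u_k$ is comparable to $\log(k+2)$.

TABLE 1. Full convergence for $\theta_k\equiv\theta$ and $\beta_k=(k+1)^{-p}$, $\frac12<p\le1$.

| Objectives ($C^1$) | $\theta=0$ | $0<\theta<1$ | $\theta=1$ |
|---|---|---|---|
| Pseudoconvex | always | always | iff $p=1$ |
| $u^{-1/a}$-quasiconvex | always | iff $p+1/a>1$ | iff $p=1$ and $a<1$ |
| Quasiconvex | always | never | never |

The next theorem shows that, with bounded memory, divergence requires the normalizing factor $\eta_k$ to degenerate.

**Theorem 4.4.** *Let every $f_i$ be quasiconvex, and let $\sup_k\theta_k<1$.*

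(i) *Replace $\{\alpha_k\}$ in Algorithm 3.1 by any bounded positive sequence, possibly chosen adaptively. If $T\ne\emptyset$, then $\{x_k\}$ converges. The limit is Pareto stationary if $\sum_k\alpha_k=\infty$.*

(ii) *For the unmodified algorithm, if some accumulation point $\bar x$ has $J_F(\bar x)\ne0$, then $x_k\to\bar x$.*

*Proof.* Let $Q=\sup_kQ_k<\infty$. Fix $x\in T$ and $\bar\alpha>0$, and consider the indices with $\alpha_k\le\bar\alpha$. If $k$ is not a dip of any objective, Lemmas 3.1 and 3.2(i) give
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2+\frac{2\bar\alpha Q}{\sigma}(h_k^1-h_{k+1}^1).$$
If $k$ is the $j$-th dip of $f_i$, then (3.4) and Lemma 3.2(ii) give
$$\|x_{k+1}-x_k\|^2\le\gamma_k\alpha_k\delta_k\le\frac{\bar\alpha Q}{\sigma}h_0^ie^{-j/Q}.$$
These steps therefore have finite total length. Consequently there is a summable sequence $e_k\ge0$ such that
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2+e_k(1+\|x_k-x\|)\quad\text{whenever }\alpha_k\le\bar\alpha. \tag{4.7}$$
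Part (i) follows from Propositions 2.1 and 3.1.

For (ii), there are $\rho_0\in(0,1)$ and $\bar\alpha$ such that $x_k\in B(\bar x,\rho_0)$ implies $\alpha_k\le\bar\alpha$. Take $x=\bar x$. Given $0<\rho\le\rho_0$, choose $N$ with $\|x_N-\bar x\|^2+2\sum_{k\ge N}e_k\le\rho^2$. By (4.7) and induction, $x_k\in B(\bar x,\rho)$ for all $k\ge N$. $\square$

In particular, when $\sup_k\theta_k<1$, the safeguard $\alpha_k=\beta_k/\max\{\eta_k,\bar\eta\}$, with any $\bar\eta>0$, extends [12, Theorem 4.3] to the nonmonotone search.

**Remark 4.1.** Divergence of a bounded sequence needs at least two objectives. The argument is the one used for normalized subgradient methods in [16]. Let $m=1$ and let $f_1$ be quasiconvex. Choose an accumulation point $\bar x$ with $f_1(\bar x)=\liminf_kf_1(x_k)$. If $f_1(\bar x)\le f_1(x_k)$ for all $k$, then (3.5) gives $x_k\to\bar x$. Otherwise (2.2) and (3.5), applied at an iterate of smaller value, give $\sum_k\gamma_k\beta_k<\infty$, so the sequence has finite length.

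**Remark 4.2.** The necessity of (4.4) concerns $C^1$ objectives. For pseudoconvex objectives with locally Lipschitz gradients, every bounded sequence converges. Indeed, if $\liminf_k\eta_k=0$, some accumulation point minimizes all the objectives. Otherwise $\alpha_k\to0$, and (3.4) and the descent lemma make $F(x_k)$ eventually nonincreasing. In both cases some accumulation point satisfies $F(\bar x)\preceq F(x_k)$ for all large $k$, and (3.5) applies.

## 5. DIVERGENCE EXAMPLES

Throughout this section, $m=2$ and $C=\mathbb R^n$. Then $-v_k/\alpha_k$ is the point of least norm on the segment joining the two gradients [1]. We denote the last coordinate of $x$ by $z$.

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,\sigma]$ and $1$ on $[(1+\sigma)/2,\infty)$. To *interpolate* values $P,P'$ at consecutive nodes $r<r'$ means to use
$$P+\zeta\Big(\frac{\cdot-r}{r'-r}\Big)(P'-P).$$
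Such an interpolant is constant near each node. Both examples obtain their second objective from the following lemma.

**Lemma 5.1.** *Suppose that the last coordinates $z_k$ of the points $x_k$ increase strictly to $z^*<\infty$, and let $0<\varepsilon_k\to0$. Let $\psi$ interpolate the values $\varepsilon_k$ at $z_k$, with $\psi=\varepsilon_0$ to the left of $z_0$ and $\psi=0$ on $[z^*,\infty)$. Then $f_2(x)=\int_z^{z^*}\psi$ is $C^1$ and pseudoconvex, $\nabla f_2(x_k)=(0,-\varepsilon_k)$, and*
$$f_2(x_{k+1})\le f_2(x_k)+\sigma\langle\nabla f_2(x_k),x_{k+1}-x_k\rangle.$$
*If $\{\varepsilon_k\}$ is nonincreasing, then $f_2$ is convex.*

*Proof.* The function $\psi$ is continuous, and it is positive exactly on $(-\infty,z^*)$. It equals $\varepsilon_k$ on the first fraction $\sigma$ of $[z_k,z_{k+1}]$. It is nonincreasing when $\{\varepsilon_k\}$ is. All assertions follow. $\square$

Since $f_2(x_k)\le C_k^2$, only the first component of (3.2) will need checking.

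In the first example, the iterates bounce across a ridge of $f_1$ and slowly climb it. The ridge has infinite length.

**Theorem 5.1.** *Let $w$ and $\{\beta_k\}$ be regular, let $\inf_k\theta_k>0$, and suppose that $\sum_k\beta_kw(u_k)=\infty$. Let $n\ge2$, and let $\Gamma\subset\mathbb R^{n-1}$ be nonempty, compact and connected. Then there are $w$-quasiconvex $f_1,f_2\in C^\infty(\mathbb R^n)$, with $f_2$ convex, and a point $x_0$ such that:*

(i) *the level set $\{F\preceq F(x_0)\}$ is compact;*

(ii) *Algorithm 3.1 takes $\gamma_k=1$ for every $k$;*

(iii) *the set of accumulation points of $\{x_k\}$ is $\Gamma\times\{0\}$.*

*Proof.* Let $A$ be a regularity exponent for both $w$ and $\{\beta_k\}$. The letter $K\ge1$ denotes constants independent of $k$. We write $x=(y,z)$.

*Step 1: parameters.* For $c>0$, set
$$S_k=1+\sum_{j\le k}\beta_jw(u_j),\qquad\tau_k=\frac{c\,w(u_k)}{S_k},\qquad g_k=\beta_k\tau_k^2.$$
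Then $S_k\uparrow\infty$ and $\tau_k\downarrow0$. Regularity gives $\beta_{k+1}/\beta_k\to1$ and $\tau_{k+1}/\tau_k\to1$. Moreover, with $S_{-1}=1$,
$$\sum_k\beta_k\tau_k=\infty,\qquad\sum_{j\ge k}g_j\le\frac{c^2w(u_k)}{S_{k-1}}\le K\tau_k,\qquad g_k\ge e^{-Ku_k}. \tag{5.1}$$
The first assertion is the divergence of $\sum_k(S_k-S_{k-1})/S_k$. The second follows from $(S_j-S_{j-1})/S_j^2\le1/S_{j-1}-1/S_j$. The third follows from regularity, $S_k\le K(k+1)$ and $k+1\le e^{u_k}$.

Fix $k_0\ge1$ such that $\beta_{k+1}\tau_{k+1}\ge0.9\beta_k\tau_k$ for $k\ge k_0$, and put $b=\beta_{k_0-1}$. This choice does not depend on $c$. Now fix $c$ so small that $\tau_0\le1/100$ and $\sum_jg_j\le\min\{1,b\}/200$.

Let $\pi_k=\prod_{j=1}^k(1-1/Q_j)$. Since $\inf_k\theta_k>0$, we have $\pi_k\ge e^{-Ku_k}$. Put $\varepsilon_k=1$ for $k<k_0$ and $\varepsilon_k=c'\exp(-S_k^{1/A}u_k)$ for $k\ge k_0$. For small $c'>0$, this sequence is nonincreasing, and
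$$\sum_{k\ge k_0}\frac{\varepsilon_k}{\pi_k}\le\frac{\min\{1,\beta_0\}}2,\qquad\varepsilon_kg_k^{-q}\to0\quad\text{for every }q>0. \tag{5.2}$$

*Step 2: the sequence.* Choose $D>0$ with $\Gamma\subset B(0,D)$, and a unit vector $\mathbf e\in\mathbb R^{n-1}$. There is a 1-Lipschitz curve $Y:[0,\infty)\to B(0,D)$ with $Y(0)=D\mathbf e$ and limit set $\Gamma$. To obtain it, move to a base point of $\Gamma$. Then, for $j=1,2,\dots$, traverse a polygonal loop at that point whose edges are shorter than $1/j$ and whose vertices form a $1/j$-dense subset of $\Gamma$. Such loops exist by compactness and connectedness. Spend at least unit time on each.

For $k\ge k_0$, define
$$y_k=Y\Big(\frac1{100}\sum_{k_0\le j<k}\beta_j\tau_j\Big)+\Big(\sum_{j\ge k}(-1)^j\beta_j\tau_j\Big)\mathbf e.$$
The alternating series has absolute value at most $\beta_k\tau_k\le b/100$. For $k<k_0$, define $y_k=y_{k+1}+\beta_k\mathbf e/(2\sqrt2)$. For all $k$, put
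$$\nu_k=\frac{2(y_k-y_{k+1})}{\beta_k},\qquad\omega_k=\sqrt{1-\|\nu_k\|^2},\qquad z_k=-\sum_{j\ge k}\frac{\beta_j}2(1-\omega_j).$$
Thus $\nu_k=\mathbf e/\sqrt2$ for $k<k_0$. For $k\ge k_0$,
$$\nu_k=2\tau_k\big((-1)^k\mathbf e+\xi_k\big),\quad\|\xi_k\|\le0.01,\qquad0.98g_k\le z_{k+1}-z_k\le1.03g_k. \tag{5.3}$$
The points $x_k=(y_k,z_k)$ accumulate exactly on $\Gamma\times\{0\}$, and
$$x_{k+1}-x_k=-\frac{\beta_k}2\big[(\nu_k,\omega_k)+(0,-1)\big]. \tag{5.4}$$

*Step 3: supporting hyperplanes.* For $k\ge k_0$, let $p_k=\nu_k/\omega_k$, so that $\|p_k\|\le3\tau_k$. For $k_0\le j<l$, (5.3) and $\tau_l\le\tau_j$ give
$$z_{j+1}-z_j+\langle p_l,y_{j+1}-y_j\rangle\ge0.9g_j-2(-1)^{l-j}\tau_l\beta_j\tau_j.$$
Sum over $k\le j<l$, pairing the indices as $(l-2,l-1),(l-4,l-3),\dots$. The alternating terms of a pair $(j,j+1)$ contribute
$$2\tau_l(\beta_{j+1}\tau_{j+1}-\beta_j\tau_j)\ge-0.2g_j.$$
An unpaired alternating term is positive. Hence
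$$z_l-z_k+\langle p_l,y_l-y_k\rangle\ge0.7\sum_{j=k}^{l-1}g_j\qquad(k_0\le k<l). \tag{5.5}$$

Define
$$r_k=\frac15\sum_{j\ge k}g_j,\qquad L_k(y)=-z_k-r_k+\langle p_k,y-y_k\rangle,\qquad\widetilde G_k=\sup_{l\ge k}L_l.$$
By (5.5), $L_k(y_k)-L_l(y_k)\ge g_k/2$ for $l>k$. All slopes have norm at most $0.03$, so $\widetilde G_k=L_k$ on $B(y_k,2g_k)$. Also $\widetilde G_k\ge0$, since $L_l\to0$ pointwise.

Let $\varrho$ be an even smooth probability density supported in the unit ball, and put
$$G_k(y)=\int\widetilde G_k(y+g_k\xi)\varrho(\xi)\,d\xi.$$
For a convex function, such an average is even and convex in the radius, so it is nondecreasing for positive radii. Therefore the $G_k$ are smooth convex functions with
$$0\le G_{k+1}(y)\le G_k(y)\le K\tau_k(1+\|y\|),\qquad G_k=L_k\text{ near }y_k. \tag{5.6}$$

*Step 4: the objectives.* Let $G(r,\cdot)$ interpolate $G_k$ at the nodes $r_k$, and let $\phi'$ interpolate $\varepsilon_k\omega_k$ at the same nodes. Both are extended constantly for $r\ge r_{k_0}$. With $\phi(r)=\int_0^r\phi'$, we have
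$$\varepsilon_{k+1}g_k/10\le\phi(r_k)\le\varepsilon_k. \tag{5.7}$$

Choose a smooth convex function $\chi\ge0$ that vanishes for $\|y\|\le D+b/20$ and equals $\|y\|-D-b/10$ for $\|y\|\ge D+b/5$. Put $t(x)=z+\chi(y)$.

For $k\ge k_0$, $\chi$ vanishes near $y_k$. The points $y_0,\dots,y_{k_0-1}$ lie on the ray through $\mathbf e$, with $\|y_{k_0-1}\|\ge D+0.34b$ and $|z_{k_0-1}|\le0.16b$. It follows that
$$t(x_0)\ge\dots\ge t(x_{k_0-1})=:t_*>0.$$
Choose a smooth function $\Psi$ on $[0,\infty)$ that vanishes to infinite order at $0$, has positive derivative elsewhere, and equals $\beta_0+t/\sqrt2$ for $t\ge t_*$.

For each $y$, the map $r\mapsto r+G(r,y)$ is a bijection of $(0,\infty)$ with derivative at least one. Hence, on $\{t<0\}$, the equation $R+G(R,y)=-t(x)$ defines a smooth function $R(x)>0$. Set
$$f_1(x)=\begin{cases}-\phi(R(x)),&t(x)<0,\\ \Psi(t(x)),&t(x)\ge0.\end{cases}$$
Its sublevel sets have the form $\{t(x)+r+G(r,y)\le0\}$ or $\{t\le\text{const}\}$. They are convex, so $f_1$ is quasiconvex.

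By (5.6), $R(x_k)=r_k$ and $R=-z-L_k(y)$ near $x_k$ when $k\ge k_0$. Together with the choice of $\Psi$, this gives
$$\nabla f_1(x_k)=\varepsilon_k(\nu_k,\omega_k)\qquad(k\ge0). \tag{5.8}$$
Let $f_2$ be the convex function of Lemma 5.1. The level set in (i) is $\{z\ge z_0,\ t\le t(x_0)\}$, which is compact.

*Step 5: smoothness and modulus.* Restrict $y$ to a bounded set and $r$ to $[r_{k+1},r_k]$. The derivatives of $G$ of order $q$ are $O(g_k^{-q})$, and those of $\phi$ are $O(\varepsilon_kg_k^{-q})$. Since $1+\partial_rG\ge1$, implicit differentiation bounds each derivative of $R$ by a fixed power of $1/g_k$.

As $R\le|t|$, (5.2) shows that all derivatives of $f_1$ tend to zero, locally uniformly, at the smooth hypersurface $\{t=0\}$. Thus $f_1\in C^\infty$. Likewise, (5.2) and (5.3) give $f_2\in C^\infty$.

Since $e^{-u}=O(w(u))$, Definition 2.1 holds for $f_2$. It also holds for $f_1$ outside $\{t=0\}$, where its gradient does not vanish. Let $t(x)=0$, let $u$ be large, and let $k$ be the largest index with $\phi(r_k)\ge e^{-u}$. Decreasing the last coordinate of $x$ by $r_k+G_k(y)=O(\tau_k)$ gives a point where $f_1\le-e^{-u}$. By (5.1) and (5.7),
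$$u<-\log\phi(r_{k+1})\le KS_{k+2}^{1/A}u_{k+2}.$$
Regularity now yields $w(u)\ge K^{-A}w(u_{k+2})/S_{k+2}$. Hence $\tau_k=O(w(u))$, and $f_1$ is $w$-quasiconvex.

*Step 6: the line search.* Suppose that the algorithm has generated $x_0,\dots,x_k$. Both gradients at $x_k$ have norm $\varepsilon_k$, so their midpoint is the point of least norm. By (5.4) and (5.8), $v_k=x_{k+1}-x_k\ne0$. We check (3.2) for $f_1$ and $\gamma=1$.

If $k<k_0-1$, then $f_1$ is affine along the step, and the test is passed. In all other cases $f_1(x_{k+1})<0$, so it suffices to show that $C_k^1\ge\varepsilon_k\beta_k$.

For $k=k_0-1$, this follows from $C_k^1\ge f_1(x_k)\ge\beta_0$. For $k\ge k_0$, (3.3), (5.2) and (5.7) give
$$C_k^1=\pi_k\Big(f_1(x_0)+\sum_{j=1}^k\frac{f_1(x_j)}{Q_j\pi_j}\Big)\ge\frac{\pi_k\beta_0}2\ge\varepsilon_k\beta_k.$$
Induction completes the proof. $\square$

In the second example, $f_1$ has no critical point. The iterates wait until the memory is long, and then make an excursion so brief that the reference value hardly changes.

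**Theorem 5.2.** *Let $\{\beta_k\}$ be nonincreasing, and suppose that $\sup_k\beta_kQ_k=\infty$. Then there are pseudoconvex $f_1,f_2\in C^1(\mathbb R^3)$ and a point $x_0$ such that $\{F\preceq F(x_0)\}$ is compact and Algorithm 3.1 generates a nonconvergent sequence.*

*Proof.* *Step 1: windows.* Given $\Theta>0$ and $\xi\in(0,1/2)$, there are arbitrarily late intervals $I$ of indices with
$$\sum_{i\in I}\beta_i>\Theta,\qquad\sum_{i\in I}\frac1{Q_{i+1}}\le\xi. \tag{5.9}$$
Indeed, take $k$ with $\beta_kQ_k$ large, put $l=\lfloor\xi Q_k/2\rfloor$, and let $I=\{k-l,\dots,k-1\}$. Since $Q_{i+1}\le Q_i+1$, we have $Q_{i+1}\ge Q_k/2$ on $I$. Also $\sum_I\beta_i\ge l\beta_k$ and $l\le(k+1)/4$.

*Step 2: the form of the objectives.* Write $x=(y,s,z)$. We shall construct an even convex function $\chi\ge0$ with $|\chi'|\le1/2$. We shall also construct functions $a_\pm$ that vanish on $(-\infty,0]$ and satisfy $0\le a_\pm'\le1/100$. Put $t(x)=z+\chi(s)+(|y|-2)_+^2$, and let $f_1=-R$, where $R$ is the unique real solution of
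$$R+a_+(R)(y-1)^2+a_-(R)(y+1)^2=-t(x).$$
The sublevel sets of $f_1$ are convex, and $f_1=t$ where $t\ge0$. If $\chi$ and $a_\pm$ are $C^1$, then $f_1$ is $C^1$ with $\partial_zf_1>0$. Hence it is pseudoconvex.

For $|y|\le1$, its gradient is $c(p,1)$, where $0<c\le1$ and
$$p=(q,\chi'(s)),\qquad q=2a_+(R)(y-1)+2a_-(R)(y+1).$$
In this region $q=0$ if $t\ge0$, while $|t|/2\le R\le|t|$ and $|q|\le|t|$ if $t<0$. In particular, $\|p\|\le1$ when $z\ge-1/2$.

Suppose that $\nabla f_2(x_k)=(0,0,-c\kappa)$, with $0<\kappa\le1$. Computing the point of least norm gives
$$v_k=\mu\Big(-p,\frac{\|p\|^2}{1+\kappa}\Big),\qquad\mu=\frac{\beta_k\kappa(1+\kappa)}{\sqrt{1+\|p\|^2}\,\big(\|p\|^2+(1+\kappa)^2\big)}\in\Big[\frac{\beta_k\kappa}4,\beta_k\kappa\Big]. \tag{5.10}$$
We choose $\kappa$ freely at each iteration, set $x_{k+1}=x_k+v_k$, and define $f_2$ afterwards.

The construction has stages $j=1,2,\dots$. In stage $j$ we use $\kappa\le\kappa_j:=\min\{1,1/\beta_0\}/j$, so $\mu\le1$. The steps then preserve the conditions $|y|\le1$, $|s|\le1$ and $z\ge-1/2$, and they change $t$ by at most $2\beta_k$.

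*Step 3: preparing a stage.* Begin with the provisional functions $\chi(s)=|s|/2$ and $a_\pm(r)=r_+/200$, and the point $x_0=(0,1,\kappa_1/200-1/2)$. All iterates will have $s\ne0$.

At the start of stage $j$, let $s^0$ be the current second coordinate and let $h$ be the current value of $t$. We maintain the following properties:

- $a_\pm$ are $C^1$ on $(0,\infty)$, and linear with positive slopes just to the right of $0$;
- $\chi'$ is Lipschitz on $(0,\infty)$ and equals a constant $\tau>0$ on $(0,|s^0|]$;
- $0<h\le\kappa_j\tau|s^0|/100$.

Choose $0<\rho\le h$ so that $[0,4\rho]$ lies in the linear range of $a_\pm$ and below all earlier positive values of $R$. Modify $a_\pm$ on this interval so that $a_\pm(r)=\epsilon_\pm r$ on $[0,\rho]$. Here $\epsilon_\pm>0$ are at most one tenth of the smaller old slope, and $\epsilon_+/\epsilon_-=3^{(-1)^j}$. The modification can be made $C^1$ on $(0,\infty)$, with derivative between zero and twice the old slope. With $\epsilon=\epsilon_++\epsilon_-$, we obtain
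$$q=2\epsilon R\,\big(y-(-1)^j/2\big)\qquad(0\le R\le\rho). \tag{5.11}$$

Next choose $0<\tilde\tau\le\tau/2$ with $\epsilon\rho^2\ge100\tilde\tau^2$. Take $\bar s>0$ smaller than a quarter of every value of $|s|$ so far. Lower $\chi'$ on $(0,\bar s)$ so that it equals $\tilde\tau$ near $0$ and remains nondecreasing and Lipschitz. Keep $\chi$ even, and unchanged for $|s|\ge\bar s$. Neither modification changes $f_1$ or $p$ at an earlier iterate.

Finally, choose a future window $I$ satisfying (5.9) with $\Theta=16/(\kappa_j\tilde\tau^2)$ and $\xi=h/4$. Take it so late that every $\beta_k$ in $I$ satisfies
$$\beta_k\le\rho/24,\qquad\beta_k\operatorname{Lip}(\chi'|_{(0,\infty)})\le\tfrac12,\qquad\chi'=\tilde\tau\text{ on }(0,\beta_k].$$
For a step in this window, (5.10) gives the following bounds on the increment $\Delta t$:
$$\Delta t\le\begin{cases}\mu\big(q^2-\kappa\chi'(s)^2/4\big),&\text{if }s\text{ does not strictly change sign},\\ \mu\big(q^2+2\tilde\tau^2\big),&\text{in all cases}.\end{cases} \tag{5.12}$$
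The first bound uses the descent lemma for $\chi$ and $1/(1+\kappa)\le1-\kappa/2$. For the second, note that a step changing the sign of $s$ stays in $|s|\le\beta_k$.

*Step 4: running the stage.* Until the window begins, choose $\kappa$ so small that the steps have total length below $h/4$. Along them, $f_1$ is affine and decreasing. Afterwards, $h/2\le t\le h$ and $|s|\ge0.9|s^0|$.

Inside the window, use $\kappa\in[\kappa_j/2,\kappa_j]$, avoiding the finitely many values that would give $s=0$. While $|s|\ge|s^0|/2$ and $t\ge-\rho$, we have $q^2\le\rho^2\le10^{-4}\kappa_j\tau^2$. Then (5.12) gives
$$\Delta t\le-\kappa_j\tau|\Delta s|/10.$$
Reducing $|s|$ below $|s^0|/2$ would thus lower $t$ by at least $4h$. Hence $t$ falls below $-\rho$ no later than that.

We end the stage at the first subsequent step that makes $t>0$. Every step in the window raises $z$ by at least $\beta_k\kappa_j\tilde\tau^2/16$. Until the stage ends, $-1/2\le z\le t\le h\le1/2$. By the choice of $\Theta$, the stage ends within $I$.

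We shorten its last step to restore the inductive properties. A step from $t\le0$ that does not strictly change the sign of $s$ ends at $t<0$, by (5.12) and $\mu q^2\le|t|$. Now decrease $\kappa$ in the last step until its endpoint first reaches $t=0$. That endpoint has $s\ne0$. For a slightly larger $\kappa$, the endpoint therefore satisfies
$$0<|s|\le\beta_k,\qquad0<t\le\kappa_{j+1}\tilde\tau|s|/100,$$
as required.

*Step 5: the drift.* Consider the iterates after the last one in the stage with $t<-\rho$, and before the first later one with $t>-\rho/2$. They have $R\in[\rho/4,\rho]$. The steps from them raise $t$ by at least $\rho/4$ in total.

By (5.11), each of these steps multiplies $y-(-1)^j/2$ by $1-2\mu\epsilon R\in(0,1)$. Summing over them,
$$\sum\mu|q|\le\frac32,\qquad\sum\mu q^2\le\frac92\epsilon\rho\le\frac\rho8.$$
Hence (5.12) forces $\sum\mu\ge\rho/(16\tilde\tau^2)$. After these steps,
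$$\big|y-(-1)^j/2\big|\le\frac32\exp\Big(-\frac{\epsilon\rho^2}{32\tilde\tau^2}\Big)<\frac14.$$
Thus $y>1/4$ at some iterate of each even stage, and $y<-1/4$ at some iterate of each odd stage.

*Step 6: the limit functions and the line search.* The intervals of modification shrink to zero, and the slopes on them tend to zero. The limiting functions $\chi$ and $a_\pm$ are therefore $C^1$. The sequence $z_k$ is strictly increasing and bounded, and the numbers $c\kappa$ attached to the iterates tend to zero. Lemma 5.1 supplies the required $f_2$. The level set $\{F\preceq F(x_0)\}=\{z\ge z_0,\ t\le t(x_0)\}$ is compact.

It remains to check (3.2) for $f_1$. The waiting steps pass because $f_1$ is affine along them. At the start of a window, $C_k^1\ge h/2$. Since $|f_1|\le1/2$ at all iterates, each step lowers $C_k^1$ by at most $1/Q_{k+1}$. By (5.9), $C_k^1\ge h/4$ for the rest of the stage.

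If a step in the window starts with $t>2\beta_k$, then $f_1$ is again affine along it. Otherwise
$$f_1(x_{k+1})-\sigma\langle\nabla f_1(x_k),v_k\rangle\le6\beta_k\le h/4\le C_k^1.$$
Every step is accepted, so Algorithm 3.1 generates the constructed sequence. $\square$

## 6. CONCLUSION

We determined when the full convergence theorems of [12] extend to the nonmonotone line search. For nonincreasing step lengths, the pseudoconvex theorem extends exactly when $\beta_kQ_k$ is bounded. For regular step lengths and averaging parameters bounded away from zero, the quasiconvex theorem fails even with compact level sets. Under (4.5), the series (4.6) identifies the admissible regular moduli of flatness. With bounded memory, a lower bound on the normalizing factor removes the obstruction.

Two questions are not settled here. Our examples start from specified points, and we have not shown that divergence occurs with positive probability under random initialization. It would also be of interest to find the corresponding criteria for the max-type line search of [3].
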